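\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{A short proof of the unknown-variance lower bound\\ for confidence sets in matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carpentier, Klopp, L\"offler and Nickl showed that honest confidence sets in the Bernoulli model of matrix completion cannot adapt to the rank when the error variance is unknown. Their main theorem is a lower bound for testing a low rank hypothesis. We give a short, elementary proof of it, in which one statistic, the sum of the fourth powers of the singular values, controls both the separation of the hypotheses and the second moment of the likelihood ratio. The resulting bound is non-asymptotic, holds for rectangular matrices, and removes the restriction $k\le m^{1/3}$ on the rank.
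\end{abstract}

\section{Introduction}

In the Bernoulli model of matrix completion, the data on an unknown matrix $M\in\mathbb R^{m_1\times m_2}$ are the pairs $(Y_{ij},B_{ij})$, where
\begin{equation}\label{model}
Y_{ij}=B_{ij}(M_{ij}+\epsilon_{ij}),\qquad 1\le i\le m_1,\quad 1\le j\le m_2 .
\end{equation}
The $B_{ij}$ are i.i.d.\ Bernoulli variables with mean $p=n/(m_1m_2)\in(0,1]$, independent of the errors $\epsilon_{ij}$. One would like a confidence set that is \emph{honest} over matrices of rank at most $k$, and whose Frobenius diameter \emph{adapts}, shrinking at the faster estimation rate when the rank is $k_0\ll k$.

Carpentier, Klopp, L\"offler and Nickl \cite{CKLN} found that the existence of such sets depends on whether the error variance is known. If it is known, they exist, and a practical construction is given in \cite{CKL}. If it is unknown and $k_0=o(\sqrt k)$, they do not. The negative result rests on Theorem 5.2 of \cite{CKLN}: for $m\times m$ matrices and $k\le m^{1/3}$, rank $k_0=o(k)$ cannot be tested against rank $k$ when the mean squared separation per entry is $o(\sqrt k\,m/n)$.

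The only earlier proof known to us is the original one. It starts from a prior of Carpentier and Nickl \cite{CN}, whose columns are signed copies of $k$ random sign vectors. It assigns the columns to these vectors by a random partition, and chooses the noise so that every observed entry is $\pm1$. The $\chi^2$-distance is then expressed through the $k\times k$ table of intersection sizes of two independent partitions. Each cell is treated by binomial expansions, a fourth order Taylor expansion and three exponential moment bounds, and the table itself by a large deviation estimate, where $k^3\le m$ is used. Separation of the hypotheses is obtained from a bound on the least singular value of a random matrix.

We keep the noise of \cite{CKLN} and, up to the way the partition is drawn, their prior. The simplification is that \emph{only one of the two copies of the prior in the second moment is integrated out}. The other is treated as an arbitrary sign matrix $D$, and the integral is bounded in terms of $\|D^TD\|_F$ alone (Lemma \ref{key}). The same quantity bounds the distance from $D$ to the matrices of low rank, so a single use of Markov's inequality serves both purposes. The intersection table, the cell-by-cell expansion and the random matrix bound all disappear.\footnote{The factorisation over the cells of the table, in Step III of the proof in the arXiv version of \cite{CKLN}, is also avoided. That step would need further justification: the sign products attached to the cells are pairwise but not jointly independent, since four of them at the corners of a rectangle multiply to one.} Restricting a prior to a typical event before taking second moments is a standard device; see for instance \cite[Section 3.3]{BMVVX}.

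Section \ref{sec:results} states the results and Section \ref{sec:conclusions} comments on them. The proofs are in Section \ref{sec:proofs}. They use one classical inequality for Rademacher variables, whose proof is included in Section \ref{sec:aux}.

\subsection{Notation \& assumptions}

We work under the noise condition of \cite{CKLN}.

\begin{Assumption}\label{noise}
The errors $\epsilon_{ij}$ are independent and centred, have a common variance $\sigma^2$, and satisfy $|\epsilon_{ij}|\le U$ almost surely, where $U\ge2$ is a constant.
\end{Assumption}

The law of the data is denoted by $\PP_{M,\sigma}$. As in \cite{CKLN}, the errors need not be identically distributed and their laws are suppressed in the notation. Suprema and coverage requirements therefore extend over all error laws allowed by Assumption \ref{noise} with the indicated variance. A supremum of probabilities over the empty set is $0$. We write $\PP_0$ and $\E_0$ for the particular case where $M=0$ and the errors are Rademacher variables, so that $\sigma=1$.

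Put $N=m_1m_2$ and $m=\min(m_1,m_2)$. For a matrix $A$ we write $A_j$ for its $j$-th column, $s_1(A)\ge s_2(A)\ge\dots$ for its singular values, and $\|A\|$, $\|A\|_F$ for its operator and Frobenius norms. A \emph{sign matrix} is an element of $\{-1,1\}^{m_1\times m_2}$. The class $\A(a,k)$ consists of the $m_1\times m_2$ matrices of rank at most $k$ with entries in $[-a,a]$, and $\|M-\A(a,k)\|_F$ is the distance from $M$ to it. For $\Sigma\subset(0,U]$, the model $\A(a,k)\otimes\Sigma$ consists of the pairs $(M,\sigma)\in\A(a,k)\times\Sigma$. The Frobenius diameter of a set $C$ is $|C|_F$. We shall use the inequalities
\begin{equation}\label{elem}
\cosh t\le e^{t^2/2}\quad(t\in\mathbb R),\qquad
\log(1+t)\ge t-t^2\quad(|t|\le\tfrac12),\qquad
e^t\le1+2t\quad(0\le t\le1).
\end{equation}

\section{The Bernoulli model with unknown error variance}\label{sec:results}

For integers $0\le k_0<k\le m$ and $0<\rho<1/2$, let
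\[
\A_\rho=\{M\in\A(a,k):\ \|M-\A(a,k_0)\|_F^2\ge N\rho^2\},
\]
and consider the hypotheses
\[
H_0:\ M\in\A(a,k_0),\ \sigma^2=1
\qquad\text{and}\qquad
H_1:\ M\in\A_\rho,\ \sigma^2=1-4\rho^2 .
\]

\begin{Theorem}\label{main}
Let Assumption \ref{noise} hold, let $2\rho\le a$, and set
\[
\delta=\frac{16\rho^4n^2}{k\,m_1m_2}.
\]
Then every test $\Psi$, possibly randomised, satisfies
\begin{equation}\label{mainbound}
\E_0[\Psi]+\sup_{M\in\A_\rho}\E_{M,\sqrt{1-4\rho^2}}[1-\Psi]\ \ge\ 1-7\sqrt{\delta+2k_0/k}.
\end{equation}
\end{Theorem}

The next statement is Theorem 5.2 of \cite{CKLN} without its hypotheses $k\to\infty$ and $k\le m^{1/3}$.

\begin{Corollary}\label{asymptotic}
Let Assumption \ref{noise} hold, let $m_1=m_2=m$, and let $\tau_{n,m}:=k^{1/4}\sqrt{m/n}<\min(1,a)/2$. If $k_0=o(k)$ and $\rho^2=o(\sqrt k\,m/n)$ as $\min(n,m)\to\infty$, then
\[
\liminf_{\min(n,m)\to\infty}\ \inf_\Psi\Big[\sup_{M\in\A(a,k_0)}\E_{M,1}[\Psi]
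+\sup_{M\in\A_\rho}\E_{M,\sqrt{1-4\rho^2}}[1-\Psi]\Big]\ge1 .
\]
The same bound holds for testing $\A(a,k_0)\otimes\Sigma$ against $\A_\rho\otimes\Sigma$ whenever $\Sigma$ eventually contains $1$ and $\sqrt{1-4\rho^2}$.
\end{Corollary}

Indeed, $\rho=o(\tau_{n,m})$, so $2\rho\le a$ eventually and $\delta=16(\rho/\tau_{n,m})^4\to0$. As $\PP_0$ belongs to the null hypothesis, \eqref{mainbound} gives both claims.

In \cite{CKLN} the condition on $\Sigma$ is phrased as $\Sigma\supset[\sqrt{1-4\tau},1]$ with $\tau=\limsup\tau_{n,m}$; we read the interval as $(0,1]$ if $4\tau\ge1$. Since $\rho\to0$, this implies our condition when $\tau>0$. When $\tau=0$ the interval reduces to $\{1\}$, which is the known variance case, so $\tau$ must then be understood as $\tau_{n,m}$. This reading is covered too, because $\rho^2\le\tau_{n,m}$ eventually.

The consequence for confidence sets also has a finite sample form.

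\begin{Corollary}\label{confidence}
Let Assumption \ref{noise} hold, let $1\le k\le m$, and suppose that $b:=\sqrt{kN}/n<\min(1,a^2)/4$. Let $0<c\le1$ and let $\Sigma$ contain $1$ and $\sqrt{1-4cb}$. If a confidence set $C_n$ satisfies $\PP_{M,\sigma}(M\in C_n)\ge1-\alpha$ throughout $\A(a,k)\otimes\Sigma$, then
\[
\PP_0\big(|C_n|_F^2\ge cNb\big)\ge1-2\alpha-28c .
\]
\end{Corollary}

For square matrices $Nb=m^3\sqrt k/n$, whereas adaptation to rank $k_0$ at level $\alpha'$ requires $|C_n|_F^2=O(m^3k_0/n)$ outside an event of probability $\alpha'$. Taking $c$ small, we see that honesty and adaptation are incompatible when $k_0=o(\sqrt k)$ and $2\alpha+\alpha'<1$. We also get $\E_0|C_n|_F^2\gtrsim m^3\sqrt k/n$ for every $\alpha<1/2$. If coverage is only asymptotic, replace $\alpha$ by $\alpha+o(1)$. This recovers Corollary 5.2 of \cite{CKLN}.

\section{Conclusions}\label{sec:conclusions}

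The proof needs only two properties of the random partition of the columns: each class has $O(m_2/k)$ members, and each column joins any given class with conditional probability $O(1/k)$. Neither requires a relation between $k$ and the dimensions beyond $k\le m$. In particular the proof gives the rate $\sqrt{km_1m_2}/n$ for rectangular matrices, which is announced without proof in \cite{CKLN}. We do not address the question, raised there, of whether this rate is attained by a test.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Put $x=4p\rho^2$, so that $\delta=x^2N/k$, and put $\gamma=\delta+2k_0/k$. We may assume $\gamma<1/49$, as otherwise \eqref{mainbound} is trivial. For a sign matrix $D$ define
\[
Q(D)=\frac{k}{N^2}\|D^TD\|_F^2
=\frac{k}{N^2}\sum_{j,l}\langle D_j,D_l\rangle^2
=\frac{k}{N^2}\sum_i s_i(D)^4 .
\]

\noindent\textbf{Step I: The prior.}
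Give the columns labels $K_1,\dots,K_{m_2}\in\{1,\dots,k\}$ one after another, drawing $K_l$ uniformly among the labels used fewer than $2m_2/k$ times so far. Fewer than $m_2$ draws precede any step, so fewer than $k/2$ labels are excluded. Hence, for all $l$ and $r$,
\begin{equation}\label{labels}
\#\{j\ne l:K_j=K_l\}\le\frac{2m_2}{k},
\qquad
\PP(K_l=r\mid K_1,\dots,K_{l-1})\le\frac2k .
\end{equation}
Let $\xi_1,\dots,\xi_k\in\{-1,1\}^{m_1}$ and $\eta\in\{-1,1\}^{m_2}$ be uniformly distributed, independent of each other and of $K=(K_l)$. Let $S$ be the sign matrix with columns
\[
S_l=\eta_l\,\xi_{K_l},\qquad 1\le l\le m_2 .
\]
It has rank at most $k$, so $2\rho S\in\A(a,k)$. The following estimate is proved in Subsection \ref{sec:key}.

\begin{Lemma}\label{key}
If $\delta\le1/16$, then for every fixed sign matrix $D$,
\[
\E\prod_{i,j}(1+xS_{ij}D_{ij})\le\exp\big(20\,\delta^2Q(D)\big).
\]
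\end{Lemma}

\noindent\textbf{Step II: Separation.}
Given $K$, the mean of $\langle S_j,S_l\rangle^2$ is $m_1^2$ if $K_j=K_l$ and $m_1$ otherwise. By \eqref{labels}, each label is used at most $1+2m_2/k\le3m_2/k$ times. Therefore
\[
\E\,Q(S)\le\frac{k}{N^2}\Big(\frac{3m_2^2}{k}\,m_1^2+m_2^2\,m_1\Big)=3+\frac{k}{m_1}\le4,
\]
and by Markov's inequality the event $\{Q(S)\le1/\gamma\}$ has probability at least $1-4\gamma$. On this event, the Cauchy--Schwarz inequality and $k_0/k\le\gamma/2$ give
\[
\sum_{i\le k_0}s_i(S)^2\le N\sqrt{k_0Q(S)/k}\le\frac{N}{\sqrt2}\le\frac{3N}4 .
\]
By the Eckart--Young theorem, the squared Frobenius distance from $S$ to the matrices of rank at most $k_0$ is $\sum_{i>k_0}s_i(S)^2$. Since $\|S\|_F^2=N$, this is at least $N/4$. Thus $2\rho S\in\A_\rho$ whenever $Q(S)\le1/\gamma$.

\medskip
\noindent\textbf{Step III: The second moment.}
Given $M=2\rho S$, choose the noise as in \cite{CKLN}: let the $M_{ij}+\epsilon_{ij}$ be independent $\pm1$ variables with means $M_{ij}$. The errors are then centred and bounded by $2$, and have variance $1-4\rho^2$. Here, and under $\PP_0$, we have $B_{ij}=|Y_{ij}|$, so the data reduce to $Y$. The likelihood ratio with respect to $\PP_0$ is $\prod_{i,j}(1+2\rho S_{ij}Y_{ij})$. Average it over the event of Step II:
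\[
\LL(Y)=\E_S\Big[\one_{\{Q(S)\le1/\gamma\}}\prod_{i,j}(1+2\rho S_{ij}Y_{ij})\Big].
\]
Then $\E_0\LL\ge1-4\gamma$. Under $\PP_0$ the $Y_{ij}$ are independent and centred with variance $p$. So, if $S'$ is an independent copy of $S$,
\[
\E_0\LL^2=\E_{S,S'}\Big[\one_{\{Q(S)\le1/\gamma\}}\one_{\{Q(S')\le1/\gamma\}}\prod_{i,j}(1+xS_{ij}S'_{ij})\Big].
\]
The product is positive, so we may drop the first indicator and apply Lemma \ref{key} conditionally on $S'$, with $D=S'$. This gives
\[
\E_0\LL^2\le e^{20\delta^2/\gamma}\le e^{20\gamma}\le1+40\gamma,
\qquad\text{whence}\qquad
\E_0(\LL-1)^2\le48\gamma .
\]
By Step II, the supremum in \eqref{mainbound} is at least $\E_0[(1-\Psi)\LL]$. The left side of \eqref{mainbound} is therefore at least
\[
\E_0\big[\Psi+(1-\Psi)\LL\big]\ge1-\E_0|\LL-1|\ge1-\sqrt{48\gamma}\ge1-7\sqrt\gamma .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{key}}\label{sec:key}

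\begin{proof}
Let $G=D^TD$, so that $G_{jj}=m_1$ and $|G_{jl}|\le m_1$. Define $\theta$ by $\tanh\theta=x$. Since $x^2\le\delta\le1/16$ and $\theta\le x/(1-x^2)$, we have $\theta^2\le2x^2$. By \eqref{elem}, $\log\cosh\theta\ge\log(1+\theta^2/2)\ge\theta^2/2-x^4$. As $1+xs=e^{\theta s}/\cosh\theta$ for $s=\pm1$, it follows that
\begin{equation}\label{expo}
\Pi:=\prod_{i,j}(1+xS_{ij}D_{ij})
\le\exp\Big(Nx^4-\frac{N\theta^2}2+\theta\sum_{r=1}^k\langle\xi_r,z_r\rangle\Big),
\qquad z_r:=\sum_{j:K_j=r}\eta_jD_j .
\end{equation}
We integrate over $\xi$, $\eta$ and $K$ in turn.

\medskip
\noindent\textbf{Step 1: The vectors $\xi_r$.}
Expanding the squared Euclidean norms gives
\[
\frac{\theta^2}2\sum_r\|z_r\|_2^2=\frac{N\theta^2}2+\eta^TW\eta,
\qquad W_{jl}:=\frac{\theta^2}2\,G_{jl}\one_{\{j\ne l,\ K_j=K_l\}} .
\]
Apply $\cosh t\le e^{t^2/2}$ to each coordinate of each $\xi_r$ in \eqref{expo}. The terms $N\theta^2/2$ cancel, leaving
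\[
\E[\Pi\mid\eta,K]\le\exp\big(Nx^4+\eta^TW\eta\big).
\]

\noindent\textbf{Step 2: The signs $\eta_l$.}
The matrix $W$ is symmetric with zero diagonal, and $|W_{jl}|\le x^2|G_{jl}|\le x^2m_1$. By \eqref{labels}, each row has at most $2m_2/k$ non-zero entries. Bounding the operator norm by the largest absolute row sum gives $\|W\|\le2\delta\le1/8$. Lemma \ref{chaos} now yields
\[
\E[\Pi\mid K]\le\exp\big(Nx^4+5\|W\|_F^2\big)\le\exp\Big(Nx^4+\sum_lX_l\Big),
\qquad X_l:=10x^4\sum_{j<l}G_{jl}^2\one_{\{K_j=K_l\}} .
\]

\noindent\textbf{Step 3: The labels $K_l$.}
The variable $X_l$ depends only on $K_1,\dots,K_l$. By the first part of \eqref{labels},
\[
0\le X_l\le20x^4m_1^2m_2/k=20\delta^2k/m_2\le1 .
\]
Hence $e^{X_l}\le1+2X_l$, and the second part of \eqref{labels} gives
\[
\E\big[e^{X_l}\mid K_1,\dots,K_{l-1}\big]\le\exp\Big(\frac{40x^4}k\sum_{j<l}G_{jl}^2\Big).
\]
The right side is deterministic, so we can apply this bound successively for $l=m_2,\dots,1$. Since $k\le m_1$, we also have $N\le m_2m_1^2/k=\sum_jG_{jj}^2/k$. Altogether,
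\[
\E\,\Pi\le\exp\Big(Nx^4+\frac{20x^4}k\sum_{j\ne l}G_{jl}^2\Big)
\le\exp\Big(\frac{20x^4}k\|G\|_F^2\Big)=\exp\big(20\,\delta^2Q(D)\big).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{confidence}}

\begin{proof}
We use the usual conversion of a confidence set into a test; compare \cite[Proposition 8.3.6]{GN}. Take $k_0=0$ and $\rho^2=cb$, so that $2\rho<\min(1,a)$ and $\delta=16c^2$. Let $\Psi=1$ if $0\notin C_n$ or $|C_n|_F^2\ge N\rho^2$, and $\Psi=0$ otherwise. If $M\in\A_\rho$, then $\|M\|_F^2\ge N\rho^2$, so $\Psi=0$ forces $M\notin C_n$. Theorem \ref{main} and the coverage assumption give
\[
1-28c\le\Big(\alpha+\PP_0\big(|C_n|_F^2\ge cNb\big)\Big)+\alpha .\qedhere
\]
\end{proof}

\section{An auxiliary result}\label{sec:aux}

The following is a standard case of the moment generating function bound behind the Hanson--Wright inequality; see \cite{RV,Z} for general versions. We prove it by the classical comparison of signs with Gaussian variables through Jensen's inequality.

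\begin{Lemma}\label{chaos}
Let $W$ be a real symmetric matrix with zero diagonal and $\|W\|\le1/8$, and let $\eta$ be a vector of independent Rademacher variables. Then $\E\exp(\eta^TW\eta)\le\exp(5\|W\|_F^2)$.
\end{Lemma}

\begin{proof}
Realise $\eta$ as the vector of signs of a standard Gaussian vector $g$. For $j\ne l$ we have $\E[g_jg_l\mid\eta]=(2/\pi)\eta_j\eta_l$, so $\eta^TW\eta=(\pi/2)\,\E[g^TWg\mid\eta]$. The eigenvalues $\lambda_i$ of $W$ satisfy $\sum_i\lambda_i=0$ and $|\pi\lambda_i|\le1/2$. Jensen's inequality, the rotation invariance of $g$ and \eqref{elem} give
\[
\E e^{\eta^TW\eta}\le\E e^{(\pi/2)g^TWg}=\prod_i(1-\pi\lambda_i)^{-1/2}
\le\exp\Big(\frac12\sum_i(\pi\lambda_i+\pi^2\lambda_i^2)\Big)\le e^{5\|W\|_F^2}.\qedhere
\]
\end{proof}

\end{document}
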